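# Dimension versus Entropy in Quantum Models of Classical Channels: An exponential trade-off and its threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model of a classical channel stores the input in a quantum state and obtains the output by measuring it. Its memory can be counted by dimension or by entropy, and small examples show that the two can have different minimizers. We show that, for exact models, the conflict can be exponentially large. We construct channels with a $d$-dimensional model for which every model on at most $\sqrt d/\log^4 d$ qubits has von Neumann entropy at least $\log d-O(\log\log d)$. Yet $O(\sqrt d\log^2 d)$ qubits bring the entropy down to $O(1/\log d)$. The cost in qubits is never more than exponential: every channel with a $d$-dimensional model comes within $\epsilon$ of its minimal entropy on $O(d^2\log(d/\epsilon))$ qubits, whatever its alphabets. An exponential conflict also occurs between any two Rényi orders $\alpha<\beta$ with $\alpha<1$ and $\beta>1/2$.

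## I. Introduction

A quantum memory can reproduce classical statistics more cheaply than a classical one [1]. The saving may be counted in qubits, which matters for a single simulator, or in von Neumann entropy, which matters when many simulators are compressed together. One would like a model that is economical in both senses.

Loomis, Mahoney, Aghamohammadi, and Crutchfield [2] examined this for channels, as part of their *reverse Holevo problem*. Among classical factorizations of a channel, the causal one minimizes every Rényi entropy. Quantum models instead exhibit *weak optimization*: the 3-MBW channel has a two-dimensional model, but lowering its entropy requires a third dimension. The same effect appears for three-state Markov processes [3, 4]. For binary inputs it is absent, since one model minimizes every order [5].

These examples differ by a fraction of a qubit. They leave open whether a few extra qubits always suffice to make the entropy nearly minimal.

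Each cost has been studied on its own. The minimal dimension is the positive semidefinite rank [6], and the minimal entropy is the entanglement of purification [7]. The latter is at most the logarithm of the former [8], and is attained in a dimension polynomial in the alphabet sizes [7, 9]. Strong lower bounds on positive semidefinite rank are known [10], but they concern channels with no small model at all. We know of no earlier asymptotic trade-off between the two costs for channels.

We obtain three results, all for exact simulation with arbitrary mixed states and measurements:

1. There are channels with a model on $\log d$ qubits whose least attainable entropy stays near $\log d$ until about $\sqrt d$ qubits are allowed. Within a further polylogarithmic factor, it falls to nearly zero (Theorems 1 and 2).
2. For every channel with a $d$-dimensional model, polynomially many qubits in $d$ suffice to approach the minimal entropy. If that minimum is bounded, $O(\sqrt d\log d)$ qubits suffice to obtain a memory eigenvalue of constant size (Theorem 3).
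3. An exponential conflict also occurs between Rényi orders $\alpha<\beta$ whenever $\alpha<1$ and $\beta>1/2$. For the strong form of conflict we define, and for $\alpha\ne1$, this range is exact (Theorem 4).

The lower bounds build on Razborov's method, which turns a trace-norm bound into a polynomial approximation [11]. Spherical harmonics were used in communication complexity by Klartag and Regev [12]. The new step is to apply the method to the pointwise overlap of a model with its own spectral truncation, which controls the entire spectrum. The upper bounds use a polynomial form of distributed amplitude amplification, in the spirit of Refs. [13, 14], and a net argument like that of Ref. [15].

Section II sets up the notation and the examples. Section III gives the results and their proofs.

## II. Notation and definitions

Logarithms are base two. The letter $C$ denotes absolute constants that may change from line to line. Alphabets are finite, and each channel comes with an input distribution $\mu$ of full support.

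### A. Quantum models and amplitudes

Following Ref. [2], a *model* consists of finite-dimensional states $\mathcal E(x)$ and a POVM $\{M_y\}$ with $\operatorname{Tr}M_y\mathcal E(x)=\mathbb P(y|x)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho=\sum_x\mu(x)\mathcal E(x)$, and write
$$
w_\ell=\lambda_1+\dots+\lambda_\ell,\qquad S_\alpha=\frac1{1-\alpha}\log\sum_j\lambda_j^\alpha .
$$
The entropies $S_\alpha$ are nonincreasing in $\alpha$. The *number of qubits* is $S_0=\log\operatorname{rank}\rho$, the von Neumann entropy is $S_1$, and $S_\infty=-\log\lambda_1$.

Fix a full-support distribution $\nu$ on the outputs, and put $W(x,y)=\mathbb P(y|x)/\nu(y)$. The symbol $\mathbb E$ averages over the product distribution $\mu\times\nu$, so $\mathbb EW=1$.

A *kernel* is a scalar- or matrix-valued function $f(x,y)$. Its rank, singular values and Schatten norms $\|f\|_p$ are those of the block matrix $[\sqrt{\mu(x)\nu(y)}\,f(x,y)]$. Thus $\|f\|_2^2=\mathbb E\operatorname{Tr}f^\dagger f$, and $\|f\|_\infty$ is the operator norm. *Products and functions of kernels are always pointwise.* For scalar kernels, Hölder's inequality reads $|\mathbb E fg|\le\|f\|_p\|g\|_{p'}$, where $1/p+1/p'=1$.

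We call $f$ an *amplitude* for a nonnegative kernel $R$ if $\operatorname{Tr}f^\dagger f=R$ pointwise. The next lemma restates the common-entanglement picture of Refs. [2, 6].

**Lemma 1.** *The nonzero spectra of models are exactly the lists of squared nonzero singular values of amplitudes for $W$.*

*Proof.* Given a model, take the matrix with blocks $\sqrt{\mu(x)\mathcal E(x)}\sqrt{M_y}$. These have squared Hilbert–Schmidt norms $\mathbb P(x,y)$. The matrix factors as $AB$ with $A^\dagger A=\rho$ and $BB^\dagger=1$.

Conversely, let $U\Lambda^{1/2}Z^\dagger$ be a reduced singular value decomposition of an amplitude's block matrix, and let $U_x$ and $Z_y$ be the row blocks of $U$ and $Z$. Setting $\mu(x)\mathcal E(x)=\Lambda^{1/2}U_x^\dagger U_x\Lambda^{1/2}$ and $M_y=Z_y^\dagger Z_y$ gives a model with $\rho=\Lambda$. ∎

We build amplitudes by three rules. Let $f$ and $g$ be amplitudes for $R$ and $R'$.

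- $f\oplus g$ is an amplitude for $R+R'$. Its singular values are those of $f$ together with those of $g$.
- $f\otimes g$ is an amplitude for $RR'$. Its rank is at most the product of the two ranks.
- If $R=\operatorname{Tr}A_xB_y$ with positive semidefinite $d\times d$ matrices, then $\sqrt{A_x}\sqrt{B_y}$ is an amplitude of rank at most $d$. The kernel $R$ itself has rank at most $d^2$. For $d\ge2$, a polynomial of degree $k$ in $R$ therefore has rank at most $d^{2k+2}$.

We also use Mirsky's inequality [16]: the ordered singular values of $f$ and $g$ are within Euclidean distance $\|f-g\|_2$. In particular, if $f$ is an amplitude for $W$ and $g$ has rank at most $\ell$, then $1-w_\ell\le\|f-g\|_2^2$.

### B. Examples

In the 3-MBW channel, inputs and outputs are three equally spaced lines in the plane, and $W=2\langle x,y\rangle^2$. Its two-dimensional model has spectrum $(\frac12,\frac12)$. The scalar amplitude $\sqrt W$, which is the channel version of the $q$-machine, has spectrum $(\frac89,\frac1{18},\frac1{18})$.

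Our first example, the *line channel* $\mathcal C_{n,m}$, extends this to high dimension. Let $n\ge64$ and $1\le m\le n$, and put
$$
d=nm,\qquad N=n/m .
$$
Partition the unit sphere of $\mathbb R^n$ into finitely many antipodally symmetric cells of positive measure. Make them so small that any two points of a cell are, up to sign, within distance $n^{-3}/2$. Inputs and outputs are $m$-tuples of cells, and $\mu=\nu$ is induced by the uniform measure.

Let $\rho_x$ be the cell average of $\frac1m\bigoplus_{i=1}^m|x_i\rangle\langle x_i|$. The channel is defined by the $d$-dimensional model
$$
\mathcal E(x)=\rho_x,\qquad M_y=d\,\nu(y)\rho_y .
$$

We regard kernels as piecewise constant functions on the product of spheres, which does not change their singular values. Let $U=(\langle x_i,y_i\rangle)_{i\le m}$. Then $W$ is the cell average of $N|U|^2$, and the choice of cells gives
$$
\sqrt W\le\sqrt N\,|U|+n^{-2}. \tag{1}
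$$
A coordinate of a random unit vector in $\mathbb R^n$ has $2r$-th moment at most $(2r-1)!!/n^r$, with equality for $r=1$. Hence $\mathbb E|U|^2=1/N$ and $\mathbb E|U|^4\le3/N^2$.

For large $m$, the kernel $W$ is close to $1$ on most pairs, which makes low entropy possible. But $W$ nearly vanishes on the rare pairs with $U=0$, and an exact model must reproduce those too. This is the source of the trade-off.

Our second example is the *surviving-symbol channel*. Its input is uniform on $\{1,\dots,L\}^m$. It keeps the symbol in one random position and redraws all the others uniformly. Storing the position and its symbol gives a model of dimension $d=Lm$. With $\nu$ uniform,
$$
W=\frac Lm\sum_i\delta_{x_iy_i}=1+\frac1m\sum_i\Pi_i,\qquad \Pi_i=L\delta_{x_iy_i}-1 . \tag{2}
$$
On a single coordinate, the kernels $1$ and $\Pi_i$ represent complementary orthogonal projections, of ranks $1$ and $L-1$.

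## III. Trading dimension for entropy

### A. Constraints on all models

The first constraint compares an amplitude with its leading part.

**Lemma 2.** *Let $\nu$ be the channel's output distribution. Let $f$ be an amplitude for $W$ of rank $D$, and let $f_\ell$ be its truncation to the $\ell\le D$ largest singular values. Define the scalar kernels*
$$
F=\operatorname{Tr}f_\ell^\dagger f,\qquad V=\operatorname{Tr}f_\ell^\dagger f_\ell .
$$
*Then*
$$
\mathbb EF=\mathbb EV=w_\ell,\qquad |F|^2\le VW,\qquad \|V\|_1\le\ell,\qquad \|F\|_1\le D .
$$
*If $\ell=1$, then also $\|F\|_p\le\|f\|_p/\sqrt{\lambda_1}$ for all $p\ge1$.*

*Proof.* Write $f=\sum_js_j\,a_j(x)b_j(y)^\dagger$, where $s_j=\sqrt{\lambda_j}$ and the vector-valued functions $a_j$ and $b_j$ are orthonormal in $L^2(\mu)$ and $L^2(\nu)$. Orthonormality gives the two means, and Cauchy–Schwarz gives $|F|^2\le VW$.

The average of $W$ over either variable is $1$. Therefore, for all $x$ and $y$,
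$$
\sum_j\lambda_j|a_j(x)|^2=\sum_j\lambda_j|b_j(y)|^2=1 . \tag{3}
$$
For $r\le D$, the kernel $\operatorname{Tr}f_\ell^\dagger f_r$ is the sum over $i\le\ell$ and $j\le r$ of the rank-one kernels $s_is_j(a_i^\dagger a_j)(b_j^\dagger b_i)$. The triangle inequality, Cauchy–Schwarz and Eq. (3) bound its trace norm by
$$
\Big(\sum_{i,j}\lambda_j\,\mathbb E|a_i|^2|a_j|^2\Big)^{1/2}\Big(\sum_{i,j}\lambda_i\,\mathbb E|b_i|^2|b_j|^2\Big)^{1/2}\le\sqrt{\ell r}.
$$
Taking $r=\ell$ and $r=D$ gives the two trace-norm bounds.

For $\ell=1$ we have $F=s_1a_1^\dagger fb_1$. By Eq. (3), multiplication by $a_1^\dagger$ and multiplication by $b_1$ each have operator norm at most $1/s_1$. ∎

The second constraint says that an even polynomial of low degree cannot follow $|v|$ near zero.

**Lemma 3.** *Let $h$ be an even complex polynomial of degree at most $2k$, where $k\ge1$. Let $a,b,\eta\ge0$, and suppose that $|h(v)|\le a|v|+bv^2+\eta$ on $[-1,1]$. Then, on the same interval,*
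$$
|h(v)|\le\eta+(10ak+2b+100\eta k^2)\,v^2 .
$$

*Proof.* The polynomial $g=(h-h(0))/v^2$ satisfies $|g(v)|\le a/|v|+b+2\eta/v^2$. Let $M$ be its maximum modulus on $[-1,1]$, attained at $\sin\phi_0$ with $\phi_0\in[0,\pi/2]$.

By Bernstein's inequality for trigonometric polynomials, $g(\sin\phi)$ is $2kM$-Lipschitz in $\phi$. Its modulus is therefore at least $M/2$ at $\phi_1=\max\{\phi_0,1/(4k)\}$. Since $\sin\phi_1\ge1/(5k)$, we get $M/2\le5ak+b+50\eta k^2$. Finally, $|h(0)|\le\eta$. ∎

### B. Few qubits: A lower bound

We can now show that every small model of the line channel has a widely spread spectrum.

**Theorem 1.** *Consider any model of $\mathcal C_{n,m}$, and let $k=\lceil S_0+\log n\rceil$. For every $\ell\ge1$,*
$$
w_\ell\le C\Big(\frac{k^2}N+\sqrt{\frac\ell N}\Big). \tag{4}
$$
*Consequently,*
$$
S_1\ge\Big(1-\frac{Ck^2}N\Big)\log N-C . \tag{5}
$$

*Proof.* Write $w=w_\ell$. It suffices to treat $\ell\le2^{S_0}$. We may also assume that $k^2\le N$, $\ell\le N$ and $w\ge\ell/(n-1)$, since otherwise Eq. (4) is immediate. Take $F$ and $V$ from Lemma 2.

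*Step 1: Conditioning on the inner products.* Let $\mathbb E_u$ denote the average conditioned on $U=u$. We use two classical facts [17]. By the Funk–Hecke formula, averaging over the points at inner product $t$ from a given point multiplies a spherical harmonic of degree $2r$ by a scalar $G_r(t)$. This scalar is an even polynomial of degree $2r$, given by Laplace's integral
$$
G_r(t)=\mathbb E_\zeta\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^{2r}.
$$
Here $\zeta$ is a coordinate of a random unit vector in $\mathbb R^{n-1}$.

The quantity in parentheses has modulus at most $1$, so $|G_r|\le1$. For integers $1\le j\le r$, Minkowski's inequality gives
$$
|G_r(t)|\le\mathbb E_\zeta(t^2+\zeta^2)^j\le\Big(t^2+\frac{2j-1}{n-1}\Big)^j . \tag{6}
$$

Let $K$ be any scalar kernel. Its singular vectors are even on each sphere, so only harmonics of even degree occur in them. Expanding these vectors and applying Cauchy–Schwarz yields
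$$
\mathbb E_uK=\sum_{\mathbf r\in\mathbb Z_{\ge0}^m}c_{\mathbf r}\prod_iG_{r_i}(u_i),\qquad c_{\mathbf 0}=\mathbb EK,\qquad \sum_{\mathbf r}|c_{\mathbf r}|\le\|K\|_1 . \tag{7}
$$

*Step 2: Bounding $V$.* Apply Eq. (7) to $V$, and use Eq. (6) with $j=1$ on each nonconstant term:
$$
\mathbb E_uV\le w+\ell\Big(|u|^2+\frac1{n-1}\Big)\le2w+\ell|u|^2 .
$$
Together with $|F|^2\le VW$ and Eq. (1), this gives
$$
|\mathbb E_uF|\le\big(\sqrt N|u|+n^{-2}\big)\sqrt{2w+\ell|u|^2}. \tag{8}
$$

*Step 3: Approximating by a polynomial.* Apply Eq. (7) to $F$, and let $H(u)$ collect the terms with $\sum_ir_i\le k$. It is an even polynomial of degree at most $2k$.

Let $|u|\le1/2$. Since $k\le\sqrt n$ and $n\ge64$, Eq. (6) gives $|G_r(u_i)|\le2^{-\min(r,k)}$. Every omitted product therefore has modulus at most $2^{-k}$, and
$$
|\mathbb E_uF-H(u)|\le2^{S_0-k}\le1/n .
$$
By Eq. (8), it follows that
$$
|H(u)|\le\sqrt{2Nw}\,|u|+\sqrt{N\ell}\,|u|^2+2/n .
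$$
Apply Lemma 3 along each diameter of the ball $|u|\le1/2$. As $k^2\le n$, we find that throughout this ball
$$
|\mathbb E_uF|\le\frac3n+C\big(k\sqrt{Nw}+\sqrt{N\ell}\big)|u|^2 . \tag{9}
$$

*Step 4: Averaging.* Where $|U|>1/2$, Eq. (1) gives $\sqrt W\le4\sqrt N|U|^2$. By Cauchy–Schwarz, this region contributes at most $4\sqrt{wN\,\mathbb E|U|^4}\le7\sqrt{w/N}$ to $\mathbb E|F|$. On the remaining region, use Eq. (9) and $\mathbb E|U|^2=1/N$. Then
$$
w=\mathbb EF\le Ck\sqrt{w/N}+C\sqrt{\ell/N}.
$$
The first term on the right is at most $w/2+C^2k^2/(2N)$. This proves Eq. (4).

Finally, $\lambda_j\le1/j$ implies
$$
S_1\ge\sum_j\lambda_j\log j=\sum_{\ell\ge1}(1-w_\ell)\log(1+1/\ell).
$$
Keep the terms with $\ell\le N$ and insert Eq. (4). Since $\sum_{\ell\le N}(\ell N)^{-1/2}\le2$, Eq. (5) follows. ∎

### C. More qubits: The threshold

Theorem 1 loses its force near $\sqrt N$ qubits. To show that the entropy really falls there, we amplify a small model toward the amplitude $\sqrt W$ and then correct the error exactly.

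Consider any channel with a model of dimension $d\ge2$. Discard the outputs with $M_y=0$, and set
$$
\rho_x=\mathcal E(x),\qquad \sigma_y=\frac{M_y}{\operatorname{Tr}M_y},\qquad \nu(y)=\frac{\operatorname{Tr}M_y}d . \tag{10}
$$
Then $W=d\operatorname{Tr}\rho_x\sigma_y$. For the line channel, this $\nu$ is the one chosen earlier.

**Lemma 4.** *For $\delta\in(0,1]$ and $\epsilon\in(0,1/2)$, the kernel $W$ has an amplitude $f$ with*
$$
\log\operatorname{rank}f\le C\sqrt{d/\delta}\,\log(1/\epsilon)\log d
$$
*and*
$$
\|f-(\sqrt W\oplus0)\|_2^2\le2\epsilon+4\,\mathbb E\big[W\,\mathbf 1_{W<\delta}\big].
$$

*Proof.* For every $\tau\in(0,1]$ there is a real odd polynomial $P$, of degree $k\le C\tau^{-1}\log(1/\epsilon)$, with $|P|\le1$ on $[-1,1]$ and $P\ge1-\epsilon$ on $[\tau,1]$ [18, Lemma 25]. Take $\tau=\sqrt{\delta/d}$, write $t=W/d$, and set
$$
h=\sqrt W\,P(\sqrt t).
$$
Because $P$ is odd, $h$ is a nonconstant polynomial in $t$ of degree at most $k$.

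The polynomial $W-h^2$ has even degree at most $2k$ and is nonnegative for $t\in[0,1]$. By the Markov–Lukács theorem [19, Theorem 1.21.1], there are real polynomials $a$ and $b$ of degree at most $k$ with
$$
W=h^2+a(t)^2+t(1-t)\,b(t)^2 .
$$
Both $t=\operatorname{Tr}\rho_x\sigma_y$ and $1-t=\operatorname{Tr}\rho_x(1-\sigma_y)$ have amplitudes of rank at most $d$. The rules of Sec. II therefore give an amplitude $f=h\oplus f'$ for $W$, of rank at most $3d^{2k+4}$.

Its squared distance from $\sqrt W\oplus0$ is $2-2\,\mathbb E[h\sqrt W]$. We have $h\sqrt W\ge(1-\epsilon)W$ where $W\ge\delta$, and $h\sqrt W\ge-W$ elsewhere. The claim follows. ∎

This brings us to the main result.

**Theorem 2 (Entropy threshold).** *Let $n$ be sufficiently large, $m=\lceil\log n\rceil^3$ and $d=nm$. The channel $\mathcal C_{n,m}$ has a model of dimension $d$, and:*

*(a) Every model on at most $\sqrt d/\log^4d$ qubits has $S_1\ge\log d-6\log\log d-C$.*

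*(b) Some model on at most $C\sqrt d\log^2d$ qubits has $S_1\le C/\log d$.*

*Proof.* Here $N=d/m^2=\Theta(d/\log^6d)$. In case (a), we have $k^2/N=O(\log^{-2}d)$, and Eq. (5) gives the claim.

For (b), put $J=\lceil\log n\rceil$ and $\xi=W-1$. The variable $N|U|^2-1$ is the mean of $m$ independent centered variables $nU_i^2-1$, whose subexponential norms are uniformly bounded. Bernstein's tail bound [20] says that its modulus exceeds $t$ with probability at most $2\exp(-m\min\{t,t^2\}/C)$. Integrating this bound, and applying Jensen's inequality to the cell average, gives
$$
\mathbb E\xi^{2j}\le(Cj/m)^j\qquad(1\le j\le m).
$$
Thus $\mathbb E\xi^2\le C/m$, and $\mathbb E\xi^{2J}\le16^{-J}$ for large $n$. By Markov's inequality, the event $W<1/2$ has probability at most $4^{-J}\le n^{-2}$ under $\mu\times\nu$.

Apply Lemma 4 with $\delta=1/2$ and $\epsilon=n^{-2}$. It gives an amplitude $f$ on $O(\sqrt d\log^2d)$ qubits, within distance $2/n$ of $\sqrt W\oplus0$.

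Let $T_j$ be the Taylor polynomial of $\sqrt{1+\xi}$ of degree $j-1$. For $j\ge1$ and $\xi\ge-1$,
$$
|\sqrt{1+\xi}-T_j(\xi)|\le|\xi|^j .
$$
For $|\xi|\le1$ this follows from $\sum_{i\ge1}|\binom{1/2}i|=1$, and for $\xi>1$ from the Lagrange remainder.

The kernel $T_1$ has rank one, and $T_J$ has rank at most $r=d^{2J}$. Mirsky's inequality now gives
$$
1-w_1=O(J^{-3}),\qquad 1-w_r=O(n^{-2}).
$$
Divide the spectrum into its first eigenvalue, the next $r-1$, and the rest. With $h_2$ the binary entropy,
$$
S_1\le h_2(1-w_1)+(1-w_1)(1+\log r)+(1-w_r)S_0 .
$$
Since $\log r=O(J^2)$, the right side is $O(1/J)$. ∎

The channel can thus be simulated on $\log d$ qubits, but saving even one percent of that in entropy requires dimension $2^{d^{1/2-o(1)}}$.

Equivalently, the classical state of input and output has a purification of Schmidt rank at most $d$, and its entanglement of purification tends to zero. Yet every purification of Schmidt rank at most $2^{\sqrt d/\log^4d}$ contains at least $(1-o(1))\log d$ ebits.

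### D. Arbitrary channels: Upper bounds

The dimension bounds of Refs. [7, 9] grow with the alphabets, which can be arbitrarily large at fixed $d$. The next theorem shows that larger alphabets cannot make the trade-off worse than exponential.

**Theorem 3.** *Suppose a channel has a model of dimension $d\ge2$.*

*(a) If some model has $S_1\le s$, then for every $\epsilon\in(0,1]$ some model on at most $Cd^2\log(d/\epsilon)$ qubits has $S_1\le s+\epsilon$.*

*(b) If some model has $S_\infty\le s$, then some model on at most $C(1+s)2^{s/2}\sqrt d\log d$ qubits has $S_\infty\le s+2$.*

*Proof.* We use the notation of Eq. (10).

(a) Let $0<\gamma\le1/12$ and $\eta=\gamma^2/(2d)$. By a volume estimate, the inputs split into at most $K=(C/\eta)^{d^2}$ classes within which the $\rho_x$ differ by at most $\eta$ in operator norm. Split the outputs in the same way according to $\sigma_y$.

Let $\bar\rho_x$ and $\bar\sigma_y$ be the class averages under $\mu$ and $\nu$. Then $\bar W=d\operatorname{Tr}\bar\rho_x\bar\sigma_y$ describes the channel between classes.

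Take a model of the original channel with $S_1\le s$. Averaging its states and summing its POVM elements over classes gives a model of the class channel with the same average state. Now fix this POVM. The admissible states for each input class form a compact convex set, cut from the positive cone by at most $K$ real linear equations. An extreme point of rank $r$ has $r^2\le K$, since otherwise it could be perturbed in both directions within its support.

Entropy is concave, so its minimum over these choices occurs at a tuple of extreme points. Hence $\bar W$ has an amplitude $g$ of rank at most $K^2$ and entropy at most $s$.

It remains to restore the exact channel. Let $\chi=\mathbf 1_{\bar W\ge\gamma}$, a kernel of rank at most $K$, and put
$$
R=W-(1-\gamma)\chi\bar W .
$$
On a pair of classes with $\chi=0$, we have $R=W$. On a pair with $\chi=1$,
$$
R=d\operatorname{Tr}\big[(\rho_x-\bar\rho_x+\eta)\sigma_y\big]+d\big[\eta+\operatorname{Tr}\bar\rho_x(\sigma_y-\bar\sigma_y)\big]+\gamma(\bar W-\gamma).
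$$
The first term pairs two positive semidefinite $d\times d$ matrices. The other two terms are nonnegative and, on this pair of classes, depend only on $y$. Summing over all pairs, $R$ has an amplitude $f'$ of rank at most $K^2(d+1)$.

Then $f=\sqrt{1-\gamma}\,\chi g\oplus f'$ is an amplitude for $W$ of rank at most $2K^3$. Since $\mathbb E\chi\bar W\ge1-\gamma$,
$$
\|f-(g\oplus0)\|_2^2=2-2\sqrt{1-\gamma}\;\mathbb E\chi\bar W\le3\gamma .
$$
By Mirsky's inequality and Cauchy–Schwarz, the two spectra are within total variation distance $\sqrt{3\gamma}$. By the Fannes–Audenaert inequality [21], their entropies differ by at most
$$
\sqrt{3\gamma}\,\log(2K^3)+h_2(\sqrt{3\gamma}).
$$
This is at most $\epsilon$ when $\gamma$ is a sufficiently large fixed power of $\epsilon/d$. For that choice, $\log K=O(d^2\log(d/\epsilon))$.

(b) Every amplitude $f$ satisfies $|\mathbb E\,a^\dagger fb|\le\mathbb E\,|a|\sqrt W|b|$ for all functions $a(x)$ and $b(y)$. So $\sqrt W$ has the largest operator norm among amplitudes, as noted for two bits in Ref. [5]. In particular, $\|\sqrt W\|_\infty\ge2^{-s/2}$.

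Lemma 4 with $\delta=\epsilon=2^{-s}/24$ gives an amplitude within distance $2^{-s/2}/2$ of $\sqrt W\oplus0$, on the stated number of qubits. Its largest singular value is at least $2^{-s/2}/2$. ∎

Since $S_\infty\le S_1$, part (b) applies to every family of channels with bounded minimal entropy. In no such family can $\lambda_1$ be forced to vanish beyond $O(\sqrt d\log d)$ qubits. The channels of Theorem 2 force it to vanish up to $\sqrt d/\log^4d$ qubits, by Eq. (4). In this respect they are extremal up to logarithmic factors.

### E. Other Rényi orders

One might attribute the trade-off to the sensitivity of rank to tiny eigenvalues. However, it persists between Rényi orders that are arbitrarily close to each other.

For $\alpha,\beta\in[0,\infty]$, say that $\alpha$ *obstructs* $\beta$ if there are a constant $c>0$ and a sequence of channels, with $d\to\infty$, such that:

1. Each channel has a model of dimension $d$.
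2. Each has a model with $S_\beta=o(1)$.
3. Every model with $S_\alpha\le d^c$ has $S_\infty\ge c\log d$, and hence $S_\beta\ge c\log d$.

**Theorem 4.** *Let $\alpha\ne1$. Then $\alpha$ obstructs $\beta$ if and only if $\alpha<\min\{1,\beta\}$ and $\beta>1/2$.*

*Proof.* Suppose first that the inequalities hold. By monotonicity of the entropies, we may increase $\alpha$ and decrease $\beta$ so that $1/2<\alpha<\beta<1$. Constants in this proof may depend on the orders.

Fix $\gamma\in(\alpha,\beta)$. Take the surviving-symbol channel with $m=\lceil L^{1/(2\gamma-1)}\rceil\ge L$, and let $L\to\infty$. Then $m=\Theta(d^{1/(2\gamma)})$, and condition 1 holds.

*Condition 3.* Put
$$
p=2\alpha,\qquad R=d^{-1/p'},\qquad A=(L-1)R/2 .
$$
Then $A=\Theta(d^{\,a})$, where $a=\frac1{2\alpha}-\frac1{2\gamma}>0$.

Suppose a model has $\lambda_1\ge A^{-1/4}$. Take $F$ and $V$ from Lemma 2 with $\ell=1$, and define
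$$
K_\theta=\prod_i(1+\theta\Pi_i),\qquad \varphi(\theta)=\mathbb E[FK_\theta].
$$
For complex $|\theta|\le R$, we have $\|K_\theta\|_{p'}^{p'}=(1+(L-1)|\theta|^{p'})^m\le e$. Also $\|f\|_p\le2^{S_\alpha}$. Hölder's inequality and Lemma 2 therefore give
$$
|\varphi(\theta)|\le M:=e\,2^{S_\alpha}A^{1/8}.
$$
Let $k=\lceil\log(MA)\rceil$. By Cauchy's estimates, the Taylor polynomial of $\varphi$ of degree $k$ approximates it within $1/A$ on $|\theta|\le R/2$.

For real $\theta\in[-1/(L-1),1]$, the kernel $K_\theta$ is pointwise nonnegative and has operator norm $1$. Thus $\mathbb E[VK_\theta]\le1$, while Eq. (2) gives $\mathbb E[WK_\theta]=1+(L-1)\theta$. By Cauchy–Schwarz,
$$
|\varphi(\theta)|\le\sqrt{1+(L-1)\theta}.
$$

Substitute $\theta=(Av^2-1)/(L-1)$. Once $A\ge1$, this keeps $|\theta|\le R/2$ for $v\in[-1,1]$. The Taylor polynomial becomes an even polynomial $h(v)$ of degree at most $2k$, with
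$$
|h(v)|\le\sqrt A\,|v|+1/A,\qquad h(A^{-1/2})=\varphi(0)=\lambda_1 .
$$
Lemma 3 gives
$$
A^{-1/4}\le\frac1A+\frac{10k}{\sqrt A}+\frac{100k^2}{A^2}.
$$
Hence $k=\Omega(A^{1/4})$. Since $k\le S_\alpha+O(\log d)$, condition 3 holds with $c=a/5$ for large $L$.

*Condition 2.* Now put $p=2\beta$, $\xi=W-1$ and $\Gamma=d^{1/p}/m$. Then $\Gamma=\Theta(d^{-b})$ for some $b>0$.

Let $z$ be complex with $|z|=d^{-1/p}$, so that $L|z|\le1$. As $\Pi_i$ takes only the values $L-1$ and $-1$, we can write $e^{z\Pi_i}=c_0+c_1\Pi_i$, where
$$
|c_0|=|\mathbb Ee^{z\Pi_i}|\le1+L|z|^2,\qquad |c_1|=\frac{|e^{(L-1)z}-e^{-z}|}L\le e|z| .
$$
It follows that
$$
\|e^{mz\xi}\|_p^p=\big(|c_0|^p+(L-1)|c_1|^p\big)^m\le(1+11L|z|^p)^m\le e^{11}.
$$
Cauchy's estimates give $\|\xi^j\|_p\le C\,j!\,\Gamma^j$.

An entire function with $\psi(\xi)=O(e^{|\xi|})$ has Taylor coefficients $O(e^j/j!)$. If it vanishes to order $J$ at zero, summing its series therefore yields
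$$
\|\psi(\xi)\|_p=O(\Gamma^J). \tag{11}
$$

Consider
$$
\mathsf s=\sqrt W\sin\big(\tfrac\pi2\sqrt W\big),\qquad \mathsf c=\cos\big(\tfrac\pi2\sqrt W\big).
$$
Both are entire functions of $\xi$ of order $1/2$. At $\xi=0$ they equal $1$ and $0$, respectively. Iterating the identity $W=\mathsf s^2+W\mathsf c^2$ gives
$$
W=\sum_{j=0}^{J-1}(\mathsf s\,\mathsf c^j)^2+\sum_{i=1}^m\sum_{r=1}^L\Big(\sqrt{L/m}\;\mathbf 1_{x_i=r}\mathbf 1_{y_i=r}\,\mathsf c^J\Big)^2 .
$$
Let $f$ be the direct sum of the kernels being squared, and fix an integer $J>1/b$.

By Eq. (11), $\|\mathsf s\|_p\le1+O(\Gamma)$, and $\|\mathsf s\mathsf c^j\|_p=O(\Gamma)$ for $1\le j<J$. Each of the remaining $d$ kernels is a scaled-down submatrix of $\mathsf c^J$. Thus
$$
\sum_j\lambda_j^\beta=\|f\|_p^p\le1+O(\Gamma)+O(d\,\Gamma^{Jp})=1+o(1),
$$
and $S_\beta=o(1)$.

*Necessity.* If $\alpha\ge\beta$, the model in condition 2 violates condition 3. It also does so if $1<\alpha<\infty$, because $S_\alpha\le\frac\alpha{\alpha-1}S_\infty$.

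Suppose finally that $\beta\le1/2$. Expand the amplitude from condition 2 as in Lemma 2. Since $S_{1/2}=o(1)$, we have $s_1\to1$ and $\sum_{j\ge2}s_j\to0$. Write $W=\operatorname{Tr}A_xB_y$, where $A_x$ and $B_y$ are the Gram matrices of the vectors $\sqrt{s_j}\,a_j(x)$ and $\sqrt{s_j}\,b_j(y)$. Denote their $(1,1)$ entries by $A_x^0$ and $B_y^0$.

Call $x$ good if $\operatorname{Tr}A_x<\frac65A_x^0$, and define good $y$ in the same way. A bad $x$ has $A_x^0\le5(\operatorname{Tr}A_x-A_x^0)$, so
$$
\mathbb E\big[A_x^0\mathbf 1_{x\text{ good}}\big]\ge s_1-5\sum_{j\ge2}s_j=1-o(1).
$$
The same holds for $B_y^0$.

For good $x$, the other entries of $A_x$ have squared Hilbert–Schmidt norm at most $(\operatorname{Tr}A_x)^2-(A_x^0)^2\le(A_x^0)^2/2$. On good pairs we can therefore write
$$
W=\tfrac12A_x^0B_y^0+\tfrac12A_x^0B_y^0\big(1+\langle u_x,v_y\rangle\big), \tag{12}
$$
with real vectors $u_x,v_y$ of norm at most one.

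The kernel $\langle u_x,v_y\rangle$ has rank at most $d^2+1$. Project the $u_x$ onto the span of the $v_y$, and then project the $v_y$ onto the span of the new $u_x$. This preserves the kernel and places all the vectors in $\mathbb R^{d^2+1}$. The identity
$$
2(1+\langle u,v\rangle)=\sum_i(u_i+v_i)^2+(1-|u|^2)+(1-|v|^2)
$$
then gives the second term of Eq. (12) an amplitude of rank $O(d^2)$.

The first term has a rank-one amplitude of squared norm $\frac12-o(1)$. The pairs that are not good form two rectangles, on each of which $W$ has an amplitude of rank at most $d$. The direct sum is a model with $S_0=O(\log d)$ and $S_\infty\le1+o(1)$, which violates condition 3. ∎

## IV. Concluding remarks

Weak optimization in the reverse Holevo problem can be exponentially costly. For exact models of channels that admit dimension $d$, we showed that:

1. The least attainable entropy can remain near $\log d$ up to about $\sqrt d$ qubits and then fall to nearly zero.
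2. The minimal entropy can always be approached to within a bit on $O(d^2\log d)$ qubits.
3. An exponential conflict occurs between all Rényi orders $\alpha<\beta$ with $\alpha<1$ and $\beta>1/2$.

The lower bounds depend on reproducing rare events. If a constant average error in total variation is allowed, the channels of Theorem 2 eventually need no memory at all. Their alphabets are also very large. This is unavoidable, since the amplitude $\sqrt W$ and the optimal purifications of Refs. [7, 9] have rank polynomial in the alphabet sizes.

Two questions remain open. First, the worst-case number of qubits needed to come within one bit of the minimal von Neumann entropy lies between $d^{1/2-o(1)}$ and $d^{2+o(1)}$. We have determined the exponent for the channels of Theorem 2, but not for the worst case over all channels. Second, Theorem 4 leaves out $\alpha=1$. We do not know whether obtaining one large eigenvalue can force the von Neumann entropy up to a power of $d$.
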